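# On approximating the minimal $w$-cutset within a factor sublinear in $w$

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditioning on a $w$-cutset reduces a graphical model to one of tree-width at most $w$. Bidyuk and Dechter proved that finding a minimum $w$-cutset of a given tree-decomposition is NP-complete. They approximated it within $1+\ln m$, where $m$ is the largest number of oversized clusters that share a variable. A factor of $w+2$ is also easy to obtain. We give deterministic polynomial-time algorithms whose guarantees are sublinear in $w$ and independent of $m$. The factor is $O(\sqrt{w\log w})$ for minimum size and $O((w\log w)^{2/3})$ for arbitrary costs. If the width may exceed $w$ by $s$, the first factor drops to $O(1+\sqrt{w\log w/(s+1)})$. Under the Exponential Time Hypothesis, the exponent for minimum size is optimal, both without slack and with slack $w^\sigma$, $\sigma<1$.

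## 1 Introduction

Exact inference in a Bayesian or constraint network takes memory exponential in the width of the tree-decomposition it uses. When that much memory is unavailable, one can enumerate the values of some variables and run inference on the others. A set of variables whose removal brings the width down to $w$ is a *$w$-cutset*. The time for enumeration is exponential in the size of this set, so we want it small. When domain sizes differ, we want it cheap with respect to given costs.

Bidyuk and Dechter [3] studied this task for a given tree-decomposition. They related it to set multi-cover and obtained NP-completeness together with a greedy algorithm, GWC, of factor $1+\ln m$. This guarantee deteriorates as the decomposition grows, even if the memory bound $w$ stays the same. To our knowledge, the polynomial-time guarantees previously available in terms of $w$ alone are linear in $w$. Here and throughout, $w$ is part of the input, so the degree of the polynomial may not depend on it.

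This paper shows that linear dependence on $w$ is unnecessary. Our main results are two algorithms.

- For minimum size we obtain the factor $O(\sqrt{w\log w})$. The algorithm extends to costs of bounded spread and to a relaxed width bound (Theorem 5.3).
- For arbitrary costs we obtain the factor $O((w\log w)^{2/3})$ (Theorem 6.3).

We first simplify the input decomposition (Section 3). To calibrate the algorithms, we then prove a lower bound whose exponent matches the first of them (Section 4). The algorithms follow in Sections 5 and 6. For arbitrary costs, a gap remains between the exponents $1/2$ and $2/3$.

## 2 Preliminaries and Background

### 2.1 Cutsets of a tree-decomposition

DEFINITION **2.1 (tree-decomposition)** *A tree-decomposition over a set of variables $X$ is a tree $T$ with a cluster $V_i\subseteq X$ at each node $i$, such that the nodes containing any given variable form a nonempty subtree.*

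DEFINITION **2.2 ($w$-cutset)** *A set $C\subseteq X$ is a $w$-cutset of $T$ if $|V_i\setminus C|\le w+1$ for all $i$. Given rational costs $c(v)\ge0$, we write $c(C)=\sum_{v\in C}c(v)$ and denote the least cost of a $w$-cutset by $\mathrm{OPT}$.*

Turning each cluster into a clique gives a chordal graph. The problem is therefore the same as deleting vertices from a chordal graph to reach tree-width at most $w$.

Let $n$ be the number of variables plus the number of clusters. We assume $2\le w<n$. Logarithms are to base 2.

### 2.2 Results that we use

GWC runs in polynomial time and has factor $1+\ln m\le1+\ln n$ for arbitrary costs [3, 17].

The Exponential Time Hypothesis (ETH) implies that 3SAT with $N$ clauses has no algorithm of running time $2^{o(N)}$ [14].

We also use the quasi-linear PCP theorem [2, 9] with the standard reduction to bounded occurrence [16]. There are constants $\gamma>0$ and $B$, and a polynomial-time map from a 3CNF $\varphi$ with $N$ clauses to a 3CNF $\psi$ with $M$ clauses, such that:

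- $N\le M\le N\log^{O(1)}N$, and each variable of $\psi$ occurs in at most $B$ clauses;
- if $\varphi$ is satisfiable, so is $\psi$;
- otherwise, every assignment violates at least $\gamma M$ clauses of $\psi$.

## 3 Narrow and Shallow Decompositions

We begin by shrinking the clusters with the local-ratio method [1].

**LEMMA 3.1** *For any integer $k\ge w+1$, one can find in polynomial time a set $Z$ such that $|V_i\setminus Z|\le k$ for all $i$ and $c(Z)\le\frac{k+1}{k-w}\mathrm{OPT}$.*

**Proof.** Maintain residual costs, initially $c$. While some cluster has $p\ge k+1$ variables of positive residual cost, subtract the smallest of these costs from all $p$ of them. Every $w$-cutset contains at least $p-w-1\ge p\frac{k-w}{k+1}$ of these variables. Hence the total amount subtracted is at most $\frac{k+1}{k-w}\mathrm{OPT}$. Let $Z$ consist of the variables whose residual cost ends at zero. □

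The choice $k=w+1$ gives the factor $w+2$. From now on, put $k=2w+1$. At an additional cost of $2\,\mathrm{OPT}$ we may remove $Z$ and assume that the instance is *narrow*: all clusters have size at most $k$ and all costs are positive.

**LEMMA 3.2** *At a loss of a factor 2, the costs may be assumed to be positive integers bounded by $n^{O(1)}$.*

**Proof.** Compute $U$ with $\mathrm{OPT}\le U\le(w+2)\mathrm{OPT}$. We may assume $U>0$. Put $\eta=U/((w+2)n)$, and replace $c(v)$ by the smaller of $\lceil c(v)/\eta\rceil$ and $2(w+2)^2n+1$. The new optimum is at most $\mathrm{OPT}/\eta+n\le2\,\mathrm{OPT}/\eta\le2(w+2)n$.

By Lemma 3.1 we need only consider solutions within a factor $w+2$ of the new optimum. These contain no variable whose cost was capped. Their original cost is thus at most $\eta$ times their new cost. □

The next statement is a form of the standard balancing of tree-decompositions [4].

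**LEMMA 3.3** *For a narrow instance, put $W=4k$. One can build in polynomial time a rooted tree of depth $O(\log n)$, with at most two children per node and sets $X_a,B_a$ of size at most $W$ at each node $a$, such that:*

1. *the sets $X_a$ partition $X$;*
2. *$B_{\rm root}=\emptyset$, and $B_b\subseteq B_a\cup X_a$ whenever $b$ is a child of $a$;*
3. *at the leaves, $X_a=\emptyset$ and the sets $B_a$ are exactly the clusters.*

**Proof.** Duplicate clusters so that $T$ has maximum degree 3. Starting with $T$, repeatedly split a connected piece in two by removing an edge, until only single nodes remain. A *boundary edge* of a piece is an edge of $T$ with exactly one end in the piece.

If a piece has at most three boundary edges, remove the edge from a centroid to its largest branch. Each part has at most $3/4$ of the nodes and at most four boundary edges. If a piece has four boundary edges, the subtree joining their outer ends has two branching nodes. Remove an edge between these nodes, so that each part has three boundary edges. The resulting hierarchy has depth $O(\log n)$.

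For a piece $a$, let $B_a$ consist of the variables occurring both inside and outside it. Each occurs at both ends of a boundary edge, so $|B_a|\le4k$. Put each variable in $X_a$ for the smallest piece $a$ containing all its occurrences. If $a$ is split, these variables occur at both ends of the removed edge, and otherwise they lie in its only cluster. Thus $|X_a|\le k$.

Finally, give each single-node piece a leaf child whose set $B$ is the cluster. The three properties follow from the definitions. □

## 4 Hardness of Approximation on Cluster-Trees

We first produce covering requirements from a formula. We then place them in a star of padded clusters, as in [3]. The soundness argument identifies a word of a tensor code by its values on a small subgrid. That idea is due to Gopalan, Guruswami and Raghavendra [11], and was applied to list recovery in [13].

**LEMMA 4.1** *Let $\Gamma=2^{\lceil c_0\sqrt{\log N\log\log N}\rceil}$ for a sufficiently large constant $c_0$. Given a 3CNF $\varphi$ with $N$ clauses and an integer $K$ with $\Gamma\le K\le N$, one can construct in time $2^{K\Gamma}$ a set $P$ of at most $NK\Gamma$ points and a family of at most $2^{K\Gamma}$ nonempty subsets of $P$, called tests. Every test has size at most $K\Gamma$, and:*

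1. *if $\varphi$ is satisfiable, some set of at most $N\Gamma$ points meets all tests;*
2. *otherwise, every set meeting all tests has at least $NK/\Gamma$ points.*

**Proof.** Compute $\psi$ as in Section 2.2. Put $d=\lceil\sqrt{\log N/\log\log N}\rceil$ and $b=\lceil(3M)^{1/d}\rceil$, and take a prime $p\in[2b,4b]$. Place the variables of $\psi$ at distinct positions of $\{0,\dots,b-1\}^d\subseteq\mathbb F_p^d$. A field element represents *true* if it is nonzero.

There are $\nu=dp^{d-1}$ axis-parallel lines. Define
$$z=\lceil b\log p\rceil,\quad t=\lceil\log(4\nu(K+1)^2)\rceil,\quad u=\lfloor2t^d\ln p/\gamma\rfloor+1,\quad R=3ut^d.$$
Each of $p,z,t^d,R,\nu/N$ is at most $2^{O(\sqrt{\log N\log\log N})}$, with constants independent of $c_0$.

*Encoding a line.* To each univariate polynomial $f$ of degree less than $b$ we assign a $z$-subset $S_f\subseteq[K]$. Choose these sets one at a time, each time minimizing
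$$\sum_{A\subseteq[K],\ |A|\le K/2}2^{\#\{f\text{ treated so far}:\ S_f\subseteq A\}}.$$
A random $z$-subset lies in a given $A$ with probability at most $2^{-z}$, so each choice multiplies the sum by at most $1+2^{-z}$. There are at most $2^z$ polynomials, so the final sum is less than $2^{K+2}$. Thus any set of size at most $K/2$ contains $S_f$ for at most $K+1$ polynomials $f$.

*The tests.* The points are the pairs $(\ell,j)$, where $\ell$ is a line and $j\in[K]$. A *view* is a set $\Lambda$ of at most $R$ lines. A *local solution* is a function $g:\bigcup\Lambda\to\mathbb F_p$ that has degree less than $b$ on each line of $\Lambda$ and satisfies every clause whose variables all lie in $\bigcup\Lambda$. Its *footprint* is $\{(\ell,j):\ell\in\Lambda,\ j\in S_{g|\ell}\}$.

For each view, take as a test every nonempty subset of $\Lambda\times[K]$ that meets the footprints of all local solutions on that view. Exhaustive enumeration takes time $2^{O(RK)}$. This gives the stated size and time bounds.

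*Completeness.* Extend a satisfying assignment to a polynomial on $\mathbb F_p^d$ with all individual degrees less than $b$. It restricts to a local solution on every view. Its footprint over all lines has $\nu z\le N\Gamma$ points and meets every test.

*Soundness.* Suppose that $\varphi$ is unsatisfiable and that $C$ meets all tests. Call $\ell$ *heavy* if $C$ contains more than $K/2$ points $(\ell,j)$, and *light* otherwise. The *list* of a light line consists of the polynomials $f$ with $\{\ell\}\times S_f\subseteq C$. It has at most $K+1$ members. Let $\eta$ be the number of heavy lines, and assume for a contradiction that $\eta\le\gamma M/(4Bpt^d)$.

Form each of $A_1,\dots,A_d$ from $t$ independent uniform elements of $\mathbb F_p$. The *opening* of a position $x$ consists of the lines
$$(x_1,\dots,x_{i-1},*,a_{i+1},\dots,a_d),\qquad 1\le i\le d,\quad a_j\in A_j.$$
There are at most $t^d$ of them. Call $x$ *bad* if one of them is heavy.

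For uniform $x$, each of these lines is uniform among the lines of its direction. The expected number of bad positions is therefore at most $pt^d\eta$. Also, the probability that some light line, of direction $i$ say, has two list members agreeing on $A_i$ is at most $\nu(K+1)^22^{-t}\le1/4$.

Fix the $A_i$ so that no such agreement occurs and at most $2pt^d\eta$ positions are bad. Then at most $\gamma M/2$ clauses contain a bad position. Call the other clauses *good*.

Let $Q=A_1\times\dots\times A_d$. Suppose that $x$ is not bad and that $g$ restricts to a list member on each line of its opening. The values of $g$ on
$$\{x_1\}\times\dots\times\{x_{i-1}\}\times A_i\times\dots\times A_d$$
determine $g$ on the lines of direction $i$ in the opening. By induction on $i$, the restriction $g|Q$ determines $g(x)$. For $\alpha:Q\to\mathbb F_p$, let $g_\alpha(x)$ be the value determined by $g|Q=\alpha$. Set $g_\alpha(x)=0$ if $x$ is bad or no such $g$ exists.

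Each of the at most $p^{t^d}$ assignments $g_\alpha$ violates at least $\gamma M/2$ good clauses. Since $p^{t^d}(1-\gamma/2)^u<1$, random sampling gives a set of at most $u$ good clauses that contains a violated clause for every $\alpha$. The openings of their variables form a view $\Lambda$ of light lines.

The nonempty set $(\Lambda\times[K])\setminus C$ is missed by $C$, so it is not a test. Hence some local solution $g$ has its footprint inside $C$. This $g$ satisfies all the selected clauses and agrees with $g_{g|Q}$ on their variables, a contradiction.

Consequently $|C|\ge\eta K/2>\gamma MK/(8Bpt^d)\ge NK/\Gamma$. □

**THEOREM 4.2** *Assume ETH. Fix a rational $\sigma\in[0,1)$ and $\varepsilon>0$, and let $s=\lfloor w^\sigma\rfloor-1$. With unit costs, no polynomial-time algorithm always finds a $(w+s)$-cutset of size $O(w^{(1-\sigma)/2-\varepsilon})\,\mathrm{OPT}$. This holds even when $T$ is a star.*

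**Proof.** For large $N$, apply Lemma 4.1 with
$$w=\lfloor(N^2/\Gamma)^{1/(1+\sigma)}\rfloor,\qquad K=\lfloor w/(N\Gamma)\rfloor=w^{(1-\sigma)/2-o(1)}.$$
Then $|P|\le w$ and $(s+1)K\Gamma\le N/\Gamma$.

The central cluster is $P$. For every family of $s+1$ pairwise disjoint tests, attach a leaf containing their union, padded with private variables to size $w+s+2$. The construction takes time $2^{o(N)}$.

If $\varphi$ is satisfiable, a set meeting all tests removes at least $s+1$ variables from each leaf. Thus $\mathrm{OPT}\le N\Gamma$.

Suppose that $\varphi$ is unsatisfiable and $C$ is a $(w+s)$-cutset. Then $C$ meets every leaf. Replace each private variable in $C$ by a point of $P$ from the same leaf. A maximal family of disjoint tests missed by the new set has at most $s$ members, and adding their points gives a set meeting all tests. Hence $|C|\ge NK/\Gamma-sK\Gamma\ge N(K-1)/\Gamma$.

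The gap is $(K-1)/\Gamma^2=w^{(1-\sigma)/2-o(1)}$. The supposed algorithm would therefore decide $\varphi$ in time $2^{o(N)}$. □

## 5 Algorithm for Minimum Size $w$-Cutset

We treat the more general case of positive costs whose largest and smallest values have ratio at most $\kappa$. Divide the variables into $J=\lfloor\log\kappa\rfloor+1$ classes $X^1,\dots,X^J$, so that costs within a class differ by a factor of at most 2.

We use dynamic programming when $n$ is large relative to $w$, and rounding when it is small. A case distinction of this kind underlies Nelson's algorithm for set cover [15].

**LEMMA 5.1** *For a narrow instance and an integer $u\ge1$, a $w$-cutset of cost at most $(1+2k/u)\mathrm{OPT}$ can be found in time $(k+1)^{O(uJ)}$ times a polynomial.*

**Proof.** Root $T$, and count each node among its own ancestors. The *top* of a variable is the highest node containing it. Call $D\subseteq V_i$ *simple* if, for every $j$,
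$$D\cap X^j=(V_a\cap V_i\cap X^j)\cup L,$$
where $|L|<u$ and $a$ is an ancestor of $i$. Both $a$ and $L$ may depend on $j$, and the first term may be omitted.

The sets $V_a\cap V_i$ form a chain, so $V_i$ has at most $(k+1)^{uJ}$ simple subsets. By dynamic programming, choose simple sets $D_i$ with $|V_i\setminus D_i|\le w+1$ that minimize
$$\sum_i c(D_i\setminus D_{{\rm parent}(i)}),\tag{1}$$
where the root pays for its whole set. Their union is a $w$-cutset of cost at most (1).

To bound (1), fix an optimal $w$-cutset $O$ and a class $j$. Process the nodes from the leaves upwards. Mark $a$ if some downward path from $a$ avoids all previously marked nodes and contains the tops of at least $u$ variables of $O\cap X^j$. Every node of this path has $a$ as its nearest marked ancestor. The paths of different marks are therefore disjoint, and there are at most $|O\cap X^j|/u$ marks.

For a node $i$ with nearest marked ancestor $a$, put
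$$D_i\cap X^j=(V_a\cup O)\cap V_i\cap X^j,$$
omitting $V_a$ if there is no marked ancestor. The variables of $(O\cap V_i\cap X^j)\setminus V_a$ have their tops on a downward path of unmarked nodes. There are fewer than $u$ of them, since otherwise the first node of that path would be marked. Doing this for every class gives simple sets $D_i\supseteq O\cap V_i$.

In class $j$, an unmarked node pays only for variables of $O$ whose top it is. A marked node pays for at most $k$ variables. The class thus contributes at most $(1+2k/u)\,c(O\cap X^j)$ to (1). □

**LEMMA 5.2** *For any integer $s\ge0$, a $(w+s)$-cutset of cost $O(1+\frac{\log n}{s+1})\mathrm{OPT}$ can be found in deterministic polynomial time.*

**Proof.** This is standard randomized rounding. Minimize $c\cdot x$ over $x\in[0,1]^X$ subject to $x(V_i)\ge|V_i|-w-1$ for all $i$. We may assume $c\cdot x>0$. Put $\lambda=2+2\lceil\log4n\rceil/(s+1)$, and include each $v$ in $C$ independently with probability $\min(1,\lambda x_v)$.

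Let $d_i=|V_i|-w-1-|\{v\in V_i:\lambda x_v\ge1\}|$. Only clusters with $d_i\ge s+1$ need attention. For such a cluster, let $Y_i$ count its chosen variables with $\lambda x_v<1$. Then $\mathbb EY_i\ge\lambda d_i$, and so
$$\mathbb E\,2^{d_i-Y_i}\le2^{d_i}e^{-\lambda d_i/2}\le1/(4n).$$
Summing over these clusters, the quantity $c(C)/(2\lambda\,c\cdot x)+\sum_i2^{d_i-Y_i}$ has expectation at most $3/4$. The method of conditional expectations finds $C$ for which it is less than 1. This $C$ has the required cost and satisfies $Y_i>d_i$ in each of these clusters. □

**THEOREM 5.3** *For any integer $s\ge0$, a deterministic polynomial-time algorithm finds a $(w+s)$-cutset of cost*
$$O\left(1+\sqrt{\frac{w\log w\,\log2\kappa}{s+1}}\right)\mathrm{OPT}.$$
*In particular, minimum size $w$-cutset can be approximated within $O(\sqrt{w\log w})$.*

**Proof.** Make the instance narrow and put $\rho=\sqrt{kJ\log(k+1)/(s+1)}$. If $\rho>k$, the factor $w+2$ suffices. If $\log n\le(s+1)\rho$, use Lemma 5.2.

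Otherwise use Lemma 5.1 with $u=\lceil k/\rho\rceil$. The factor is at most $1+2\rho$. The time is polynomial because $uJ\log(k+1)\le2(s+1)\rho<2\log n$. □

## 6 Algorithm BWC for Minimum Cost $w$-Cutset

Even after Lemma 3.2 there can be $\Theta(\log n)$ cost classes, and then Lemma 5.1 gives no improvement in polynomial time. We instead cut the tree of Lemma 3.3 into blocks and solve each block in two phases.

The first phase loses a constant factor on the cost below the block. This loss would compound from block to block, and the second phase removes it. The second phase may try more alternatives for some subproblems than for others. A budget passed down the recursion keeps the total number of calls polynomial.

### 6.1 Blocks and subproblems

Apply Lemmas 3.1–3.3, and put
$$\mu=\lceil(W/\log^2W)^{1/3}\rceil,\qquad H=\mu\lceil\log W\rceil.$$
In Sections 6.1–6.3 we assume
$$H^2\le\log n<W.\tag{2}$$
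The other cases are handled in the proof of Theorem 6.3.

Let $X_{\ge a}$ be the union of the sets $X_b$ in the subtree of $a$.

DEFINITION **6.1 (subproblem)** *For $D\subseteq B_a$, a solution of $(a,D)$ is a set $S\subseteq X_{\ge a}$ such that $|B_e\setminus(D\cup S)|\le w+1$ at every leaf $e$ of the subtree of $a$. The least cost of a solution is $\mathrm{opt}(a,D)$, which is $\infty$ if there is none.*

DEFINITION **6.2 (block, exit)** *The block of a non-leaf $a$ consists of the non-leaves of its subtree at distance less than $H$ from $a$. An exit is a child of a block node that lies outside the block.*

A block has at most $2^H$ exits. Let $Y$ be the union of the sets $X_b$ in the block. For an exit $e$, let $Y_e$ be the union over the block nodes above $e$. Then $B_e\subseteq B_a\cup Y_e$ and $|Y_e|\le HW$. For $S\subseteq Y$ define
$$\mathrm{load}_e(S)=|S\cap B_e|+|S\cap Y_e|/H.$$
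This is at most $2W$.

Two facts follow from Lemma 3.3. First, take $S\subseteq Y$ and, for each exit $e$, a solution of some $(e,D_e)$ with $D_e\subseteq(D\cup S)\cap B_e$. Their union with $S$ solves $(a,D)$.

Second, let $O$ be an optimal solution of $(a,D)$. Write $f_e=c(O\cap X_{\ge e})$ and $F=\sum_ef_e$. Then $\mathrm{opt}(a,D)=c(O\cap Y)+F$, and
$$\mathrm{opt}(e,(D\cup S)\cap B_e)\le f_e\quad\text{whenever }O\cap Y\subseteq S\subseteq Y.\tag{3}$$

### 6.2 The algorithm

Let $h$ be the depth of the tree divided by $H$, rounded up. By (2), $hH=O(\log n)$. Put
$$\beta_0=6\mu h,\qquad\rho=28W/\mu+9H,\qquad\alpha(\beta)=2\beta_0\rho/\beta.$$
A call with budget $\beta$ will achieve the factor $\alpha(\beta)$.

The first phase handles the exits in rounds. Let $r_1$ be the number of exits, and set $q_j=\lceil r_j/4\rceil$ and $r_{j+1}=r_j-q_j$. The sequence reaches zero after $R\le4H$ rounds. A *guess* consists of:

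- a power of two $\lambda$ in $[1,\,4\beta_0\rho\,c(X)]$;
- a number $\Lambda$ that is zero or a power of two in the same range;
- nonnegative integers $z_1,\dots,z_R$ with sum at most $3R$.

The guess defines the *caps* $\gamma_j=z_j\Lambda/(Rq_j)$.

The second phase optimizes over plans. A *plan* gives each block node $b$ a set $L_b\subseteq X_b$ of size at most $\mu$ and an integer $t_b$. We require $|t_b|\le2H+\log(4\mu c(X))$, and the integers at adjacent nodes may differ by at most 1. The plan *selects*
$$\bigcup_b\bigl(L_b\cup\{v\in X_b:c(v)\le4^{t_b}\}\bigr).$$

---

**Budgeted $w$-Cutset Algorithm, $\mathrm{BWC}(a,D,\beta)$**

**Input:** A subproblem $(a,D)$ and an integer budget $\beta\ge1$.

**Output:** A solution of $(a,D)$, or failure, which has cost $\infty$.

If $a$ is a leaf, return $\emptyset$ if it is a solution, and fail otherwise.

For a non-leaf, let $\mathrm{val}(e,S,\beta')$ denote the cost of $\mathrm{BWC}(e,(D\cup S)\cap B_e,\beta')$. Each distinct call is made once and its answer is stored. The first candidate is the union of the answers for $\mathrm{val}(e,\emptyset,\beta)$ over all exits, provided that none fails.

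**For** each guess **do**

*Phase 1.* Give $Y$ the residual costs $c$. Let $C$ always denote the variables of $Y$ with residual cost zero. Let $E$ initially contain all exits. In round $j=1,\dots,R$, a set $S\subseteq Y\setminus C$ *serves* $e$ if
$$\mathrm{load}_e(S)\le\mu\quad\text{and}\quad\mathrm{val}(e,C\cup S,\beta)\le\gamma_j.$$

1. If some $S$ with $c(S)\le\lambda$ serves $q_j$ exits of $E$, call it $S_j$. Remove these $q_j$ exits from $E$, record their solutions and their costs $g_e$, and end the round.
2. Otherwise put $y(v)=\sum_{e\in E}\mathrm{load}_e(\{v\})$ for $v\in Y\setminus C$. If $y=0$, abandon the guess. If not, subtract from the residual costs the largest multiple of $y$ that keeps them nonnegative, and return to step 1.

*Phase 2.* Put $S^*=C\cup S_1\cup\dots\cup S_R$, $G=\sum_eg_e$, and
$$P=\Bigl\{v\in Y:\sum_{e:\,v\in B_e}g_e>\mu G\,c(v)/\lambda\Bigr\}.$$

3. For a plan selecting $S$, let $\ell_e=|(\bigcup_bL_b\cap B_e)\setminus P|$. Find a plan minimizing
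$$c(S)+\sum_e\min\{g_e,\ \mathrm{val}(e,P\cup S,\beta+6\mu-\ell_e)\}.\tag{4}$$
The second option is omitted if its budget is not positive.
4. Add as a candidate the union of $S^*$, $P$, $S$ and the exit solutions attaining the minima.

**End For**

**Return** the cheapest candidate, or fail if there is none.

---

### 6.3 Analysis

The initial call is $\mathrm{BWC}({\rm root},\emptyset,\beta_0)$. The recursion has depth at most $h$, and each level increases the budget by at most $6\mu$. Every call therefore has $\beta\le2\beta_0$, and so $\alpha(\beta)\ge\rho$.

**LEMMA 6.1** *Every set returned by a call is a solution. If $\mathrm{opt}(a,D)$ is finite, the call returns a set of cost at most $\alpha(\beta)\,\mathrm{opt}(a,D)$.*

**Proof.** We use induction from the leaves, where the claim is clear. Since $C$ only grows, each recorded exit solution relies only on variables of $D\cup S^*$. Thus all candidates are solutions.

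Fix $O$, $f_e$ and $F$ as in (3). If $O\cap Y=\emptyset$, the first candidate costs at most $\alpha(\beta)F$. Assume from now on that $O\cap Y\ne\emptyset$.

*A suitable guess.* Choose $\lambda$ and $\Lambda$ with
$$c(O\cap Y)\le\lambda\le2c(O\cap Y),\qquad\alpha(\beta)F\le\Lambda\le2\alpha(\beta)F.$$
Let $p_1\ge\dots\ge p_{r_1}$ be the numbers $\alpha(\beta)f_e$ in sorted order. There are $q_j$ integers $i$ with $r_{j+1}<i\le r_j$, so
$$\sum_jq_j\,p_{\lfloor r_j/2\rfloor+1}\le\sum_{i=1}^{r_1}p_{\lfloor i/2\rfloor+1}\le2\Lambda.$$
Take $z_j=\lceil Rq_jp_{\lfloor r_j/2\rfloor+1}/\Lambda\rceil$, or $z_j=0$ if $\Lambda=0$. These integers sum to at most $3R$. For this guess, at most $r_j/2$ exits have $\alpha(\beta)f_e>\gamma_j$.

*Phase 1.* Suppose that step 1 finds no set in round $j$. The set $O'=(O\cap Y)\setminus C$ costs at most $\lambda$, so it serves fewer than $r_j/4$ exits of $E$. By (3) and induction, at least $r_j/2$ exits of $E$ satisfy $\mathrm{val}(e,C\cup O',\beta)\le\gamma_j$. Hence more than $r_j/4$ exits of $E$ have $\mathrm{load}_e(O')>\mu$. This gives
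$$y(O')>\mu r_j/4,\qquad y(Y\setminus C)\le2Wr_j.$$
So the guess is not abandoned, and at least a fraction $\mu/(8W)$ of every subtraction falls on $O\cap Y$. It follows that $c(C)\le8W\lambda/\mu$. At the end of the phase,
$$c(S^*)\le(8W/\mu+R)\lambda,\qquad G\le\sum_jq_j\gamma_j\le3\Lambda\le6\alpha(\beta)F.\tag{5}$$

*The set $P$.* If $G=0$, then $P$ is empty. Otherwise, sum the inequality defining $P$ over its members and use $|B_e|\le W$. In both cases
$$c(P)\le W\lambda/\mu.\tag{6}$$

*A good plan.* Let $o_b=c(O\cap X_b)$. For each block node with $o_b>0$, let $\tau_b$ be the least integer with $4^{\tau_b}\ge o_b/\mu$. For every block node $b$, put
$$t_b=\max_{b':\,o_{b'}>0}\bigl(\tau_{b'}-\mathrm{dist}(b,b')\bigr),\qquad L_b=\{v\in O\cap X_b:c(v)>4^{t_b}\},$$
where $b'$ ranges over the block. The $t_b$ lie in the allowed range and differ by at most 1 along an edge. Each member of $L_b$ costs more than $o_b/\mu$, so $|L_b|\le\mu$. This is therefore a plan, and the set $S$ it selects contains $O\cap Y$.

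At most $3\cdot2^{d-1}$ nodes lie at distance $d\ge1$ from a given node. Consequently
$$\sum_b4^{t_b}\le\sum_{b'}\frac{4o_{b'}}\mu\Bigl(1+\sum_{d\ge1}3\cdot2^{d-1}4^{-d}\Bigr)=\frac{10\,c(O\cap Y)}\mu,$$
and so
$$c(S)\le(1+10W/\mu)\,c(O\cap Y).\tag{7}$$

*The exits.* The variables counted by $\ell_e$ lie in $(O\cap Y)\setminus P$. By the definition of $P$,
$$\sum_e\ell_eg_e\le\mu G\,c(O\cap Y)/\lambda\le\mu G.$$
Let $\beta'=\beta+6\mu$. We claim that the minimum for $e$ in (4) is at most
$$\alpha(\beta')f_e+\ell_eg_e/\beta'.$$
If $\ell_e\ge\beta'$, the first option proves this. Otherwise the second option costs at most $\alpha(\beta'-\ell_e)f_e$, by (3) and induction. Average the two options with weights $\ell_e/\beta'$ and $1-\ell_e/\beta'$. The claim follows because $(1-\ell_e/\beta')\,\alpha(\beta'-\ell_e)=\alpha(\beta')$.

By (5), the exits together cost at most
$$\alpha(\beta')F+\frac{\mu G}{\beta'}\le\alpha(\beta)F\,\frac{\beta+6\mu}{\beta'}=\alpha(\beta)F.$$
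By (5)–(7), the variables chosen in the block cost at most
$$(28W/\mu+2R+1)\,c(O\cap Y)\le\rho\,c(O\cap Y)\le\alpha(\beta)\,c(O\cap Y).$$
The plan found in step 3 is at least as good as this one, which proves the lemma. □

**LEMMA 6.2** *The initial call takes time $n^{O(1)}$.*

**Proof.** We first count the calls made directly by one invocation. By (2), $\log n<W\le2^H$. Hence there are $O(\log^2n)\binom{4R}{R}=2^{O(H)}$ guesses.

Fix a guess and an exit $e$. Each subtraction in Phase 1 enlarges $C$, so $C$ takes at most $|Y|+1=2^{O(H)}$ values. For each of them, $S\cap B_e$ has at most $(W+1)^\mu=2^{O(H)}$ possible values.

In Phase 2, the set $(P\cup S)\cap B_e$ is determined by the integers $t_b$ above $e$ and by the $\ell_e$ variables counted at $e$. The integers can be chosen in $O(\log n)3^H$ ways, and the variables in at most $W^{\ell_e}$ ways.

Thus, for some $Q=2^{O(H)}$, an invocation makes at most $Q$ calls with budget $\beta$ and, for each $\ell\ge0$, at most $QW^\ell$ further calls with budget $\beta+6\mu-\ell$. Put
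$$Q_1=1+Q+2Q(2W)^{6\mu}=2^{O(H)}.$$
We have $\sum_\ell W^\ell(2W)^{-\ell}\le2$. By induction, an invocation with at most $j$ levels of recursion below it generates at most $Q_1^j(2W)^\beta$ invocations, itself included. For the initial call this is $2^{O(hH)}=n^{O(1)}$.

It remains to implement steps 1 and 3. In both, the contribution of an exit depends only on the choices at the block nodes above it. We use dynamic programming over the block.

For step 1, index the table by a node $b$, the variables chosen above $b$, and the number of exits of $E$ to be served below $b$. An entry stores the least additional cost, which is zero when no exit is to be served. A served exit has at most $H\mu$ chosen variables on its path. Thus only $(HW+1)^{H\mu}=2^{O(H^2)}$ sets need to be considered at each node.

For step 3, index the table by a node and the restriction of the plan to the path above it. There are at most $O(\log n)3^H(W+1)^{H\mu}=2^{O(H^2)}$ such restrictions.

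In either table, an entry is computed by trying all choices at its node and combining the entries of at most two children. By (2), this takes polynomial time. The residual costs also have polynomial bit length, since each subtraction multiplies their common denominator by an integer of $O(H)$ bits. □

### 6.4 The guarantee

**THEOREM 6.3** *For arbitrary nonnegative costs, a deterministic polynomial-time algorithm finds a $w$-cutset of a given tree-decomposition with cost $O((w\log w)^{2/3})\,\mathrm{OPT}$.*

**Proof.** Apply Lemmas 3.1 and 3.2. If $\log n<H^2$, then GWC has factor $O(H^2)$. If $\log n\ge W$, minimize (1) over all sets $D_i\subseteq V_i$ with $|V_i\setminus D_i|\le w+1$. This is exact and takes polynomial time.

Otherwise (2) holds. By Lemmas 6.1 and 6.2, BWC achieves the factor $\alpha(\beta_0)=2\rho$ in polynomial time. Both $H^2$ and $\rho$ are $O((w\log w)^{2/3})$. □

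## 7 Related Work and Conclusions

We have given polynomial-time algorithms with guarantees sublinear in $w$ for both problems on tree-decompositions considered in [3]. Running GWC as well preserves its factor $1+\ln m$ whenever that is smaller. Under ETH, Theorems 4.2 and 5.3 determine the best exponent for minimum size. It is $1/2$, and it falls to $(1-\sigma)/2$ when the width may grow by $w^\sigma$. The same holds for costs of spread $2^{w^{o(1)}}$.

The complement of a $w$-cutset in a chordal graph is a $(w+1)$-colorable induced subgraph. Yannakakis and Gavril [19] showed that finding a largest one is polynomial for fixed $w$ and NP-hard otherwise. Demaine et al. [8] proved logarithmic inapproximability for tree-width deletion. On general graphs, Fomin et al. [10] obtained a constant factor for each fixed $w$, Gupta et al. [12] obtained $O(\log w)$, and Włodarczyk [18] obtained a constant depending on $w$ for arbitrary costs. The running-time bounds of these algorithms grow at least exponentially with $w$. Under ETH, Theorem 4.2 shows that the factor $O(\log w)$ is unattainable in time polynomial in both $n$ and $w$, already on chordal graphs.

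The closest algorithmic work concerns set cover with $M$ sets. Nelson [15] gave a polynomial-time factor $O(\sqrt M)$, and Cygan, Kowalik and Wykurz [7] gave a factor $r$ in time $2^{O(M/r)}$ times a polynomial. These results bound the total number of available choices. In our problem $w$ limits only the choices within one cluster, and Sections 5 and 6 coordinate those choices across the tree. Polynomial-time guarantees in terms of tree-width were studied for independent set in [6]. On the hardness side, Nelson proved a bound of the form $2^{\log^{1-o(1)}M}$. Bonnet, Lampis and Paschos [5] observed that ETH and the Projection Games Conjecture together give some fixed power of $M$.

Our algorithms establish worst-case bounds. Their polynomials have high degree, and we have not evaluated them experimentally. The main open question is whether the exponent $1/2$ can be reached for arbitrary costs.

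## References

[1] R. Bar-Yehuda and S. Even, 'A local-ratio theorem for approximating the weighted vertex cover problem', *Annals of Discrete Mathematics*, **25**, (1985).

[2] E. Ben-Sasson and M. Sudan, 'Short PCPs with polylog query complexity', *SIAM J. Computing*, **38**, (2008).

[3] B. Bidyuk and R. Dechter, 'On finding minimal w-cutset', *UAI*, (2004). arXiv:1207.4127.

[4] H. L. Bodlaender and T. Hagerup, 'Parallel algorithms with optimal speedup for bounded treewidth', *SIAM J. Computing*, **27**, (1998).

[5] É. Bonnet, M. Lampis, and V. Th. Paschos, 'Time-approximation trade-offs for inapproximable problems', arXiv:1502.05828, (2015).

[6] P. Chalermsook, F. Fomin, T. Hamm, T. Korhonen, J. Nederlof, and L. Orgo, 'Polynomial-time approximation of independent set parameterized by treewidth', *ESA*, (2023).

[7] M. Cygan, Ł. Kowalik, and M. Wykurz, 'Exponential-time approximation of weighted set cover', *Information Processing Letters*, **109**, (2009).

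[8] E. D. Demaine et al., 'Structural rounding: approximation algorithms for graphs near an algorithmically tractable class', arXiv:1806.02771, (2018).

[9] I. Dinur, 'The PCP theorem by gap amplification', *J. ACM*, **54**, (2007).

[10] F. V. Fomin, D. Lokshtanov, N. Misra, and S. Saurabh, 'Planar F-deletion: approximation, kernelization and optimal FPT algorithms', *FOCS*, (2012).

[11] P. Gopalan, V. Guruswami, and P. Raghavendra, 'List decoding tensor products and interleaved codes', arXiv:0811.4395, (2008).

[12] A. Gupta, E. Lee, J. Li, P. Manurangsi, and M. Włodarczyk, 'Losing treewidth by separating subsets', *SODA*, (2019). arXiv:1804.01366.

[13] B. Hemenway, N. Ron-Zewi, and M. Wootters, 'Local list recovery of high-rate tensor codes and applications', arXiv:1706.03383, (2017).

[14] R. Impagliazzo, R. Paturi, and F. Zane, 'Which problems have strongly exponential complexity?', *J. Computer and System Sciences*, **63**, (2001).

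[15] J. Nelson, 'A note on set cover inapproximability independent of universe size', *ECCC* TR07-105, revision 1, (2007).

[16] C. H. Papadimitriou and M. Yannakakis, 'Optimization, approximation, and complexity classes', *J. Computer and System Sciences*, **43**, (1991).

[17] S. Rajagopalan and V. V. Vazirani, 'Primal-dual RNC approximation algorithms for set cover and covering integer programs', *SIAM J. Computing*, **28**, (1998).

[18] M. Włodarczyk, 'Losing treewidth in the presence of weights', arXiv:2410.06343, (2024).

[19] M. Yannakakis and F. Gavril, 'The maximum k-colorable subgraph problem for chordal graphs', *Information Processing Letters*, **24**, (1987).
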